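# COUNTING ERRORS BY SIZE: A SHORT PROOF OF THE REGRET BOUND FOR NETWORK SECURITY GAMES WITH CONTAGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proves that PatchLearn, an optimistic learner for defending a network with unknown node values, has approximation regret at most $(1+2\sqrt{2\beta})\|\mathbf d\|_2\sqrt{BT}+n/T$, and that its greedy oracle has ratio $1-1/e$. We give a short, self-contained proof of both claims for the same algorithm, without the term $n/T$. For the regret, we count the estimation errors that exceed a given level and integrate over the level. For the oracle, we seed the greedy procedure with two of the three costliest nodes of an optimal defense, which reduces the guarantee to $e<3$. We also replace the two accompanying hardness reductions by one, which shows that $1-1/e$ is tight even for unit defending requirements.

## 1 INTRODUCTION

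A contagious attack damages every unprotected node near its target. A defender with a limited budget must decide which nodes to protect, often before knowing what they are worth. Anonymous (2026), called *the source paper* below, models this task by a submodular surrogate and maximizes it in each round at upper confidence bounds for the node values. Its main result, Theorem 4.2, bounds the regret of the resulting learner, PatchLearn.

The proof there first recasts each node's adaptively collected observations as an i.i.d. sequence and builds one confidence event for all nodes and sample counts. It then compares selection counts with observation counts, treats first selections separately, sums inverse square roots, and applies Cauchy–Schwarz. The ratio $1-1/e$ is imported from Sviridenko (2004). We show that these steps can be avoided.

### 1.1 Our Results

**Offline Results.** Theorem 3.2 proves the oracle guarantee directly from submodularity. We choose the seed and the comparison set before the greedy run begins, so we never need to identify which optimal node the run rejects. Theorem 3.3 obtains both hardness statements of the source paper from one reduction and extends tightness to unit costs. The regret proof does not use it.

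**Online Results.** Theorem 4.1 is the source paper's main theorem with the same constant and without the additive term. The proof charges regret to node–round pairs. Pairs whose confidence interval misses the mean are rare. At most $BT$ other pairs are charged, and at most $(2\beta+1)\|\mathbf d\|_2^2/x^2$ of those charges exceed $x$. The leading term is the integral of the smaller of these two counts.

The principle of optimism is unchanged, and the simplification lies in the steps built around it. The only outside fact we need is Hoeffding's lemma for a single bounded variable.

### 1.2 Related Work

PatchLearn is a combinatorial UCB algorithm in the sense of Chen et al. (2013). Kveton et al. (2015) prove gap-free bounds of this type for linear rewards. Wang & Chen (2017) do so for monotone Lipschitz rewards, including arm-dependent constants. The usual short derivation combines a global confidence event, a sum of inverse square roots, and Cauchy–Schwarz, as in the source paper and in Gutowski et al. (2026).

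The devices we use instead are also known. Paying for confidence failures one at a time appears in Auer et al. (2002). Our exponential-moment estimate is that of Hoeffding (1963) and Azuma (1967). Bounding a sum of confidence widths by counting the large ones comes from Russo & Van Roy (2013). We apply that count to all nodes and rounds together, which produces $\|\mathbf d\|_2$, $\sqrt{BT}$, and the constant in one step.

Greedy completion of enumerated triples is due to Khuller et al. (1999) and Sviridenko (2004). Feldman et al. (2020) and Kulik et al. (2021) show that pairs suffice, and Jiang et al. (2026) give faster algorithms. Our offline proof is closest to that of Feldman et al. From them we take the contraction of the greedy gap and the idea of setting one optimal element aside. They seed with the most valuable pair and split into cases according to whether an optimal element ceases to fit. We use the three costliest elements to choose the seed and the discarded element together, a choice we have not seen elsewhere.

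## 2 Problem formulation

The model is that of the source paper. There are $n$ nodes, and an attack on $u\in V$ reaches a fixed region $\mathcal N(u)$, its closed $k$-hop neighborhood (following outgoing edges if the graph is directed). Defending $v$ costs $\theta_v>0$, and $\theta(S)=\sum_{v\in S}\theta_v$. For a budget $R\ge0$, put

$$\mathcal F=\{S\subseteq V:\theta(S)\le R\},\qquad V_R=\{v:\theta_v\le R\},\qquad B=\max_{S\in\mathcal F}|S|.$$

**Timing and feedback.** In round $t$ the defender picks $S_t\in\mathcal F$, and the attacker then picks $u_t$ by an arbitrary rule. Afterwards a fresh value vector is drawn, with entries $\alpha_v^t\in[0,b_v]$. The bounds $b_v$ are known and the means $\alpha_v$ are not. The defender sees the entries in $O_t=S_t\cup\mathcal N(u_t)$.

Let $\mathcal H_t$ be the $\sigma$-field of everything preceding the draw in round $t$, including both actions. We use only that

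$$S_t\subseteq O_t,\qquad O_t\text{ is }\mathcal H_t\text{-measurable},\qquad \mathbb E[\alpha_v^t\mid\mathcal H_t]=\alpha_v. \tag{1}$$

Values of different nodes may be dependent.

## 3 The surrogate and its offline optimization

### 3.1 Surrogate construction and sensitivity

Fix $W\ge0$ and let $\bar\delta_u=\big(\sum_{v\in\mathcal N(u)}b_v-W\big)_+$. For $\mathbf a\ge0$, the surrogate is

$$\bar q(S;\mathbf a)=\sum_{u\in V}\min\Big\{1,\ \frac1{\bar\delta_u}\sum_{v\in\mathcal N(u)\cap S}a_v\Big\},$$

where a term with $\bar\delta_u=0$ is read as $1$. The known-value surrogate $q_W(S)$ is the case $\mathbf a=\mathbf b=\boldsymbol\alpha$. Define

$$c_v=\sum_{u:\ v\in\mathcal N(u),\ \bar\delta_u>0}\frac1{\bar\delta_u},\qquad d_v=b_vc_v,\qquad \mathbf d=(d_v)_{v\in V_R}.$$

**Lemma 3.1** (Structure)**.** *For $\mathbf a,\mathbf a'\ge0$, the function $\bar q(\cdot\,;\mathbf a)$ is nonnegative, monotone, and submodular, and*

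$$\bar q(S;\mathbf a)-\bar q(S;\mathbf a')\le\sum_{v\in S}c_v\,(a_v-a_v')_+. \tag{2}$$

*Proof.* Each nonconstant term applies the concave nondecreasing map $\min\{1,\cdot\}$ to a sum of nonnegative weights over $S$. This gives the first claim. For (2), apply $\min\{1,x\}-\min\{1,y\}\le(x-y)_+$ to each such term and use subadditivity of the positive part. □

### 3.2 Approximation and hardness

For an objective $f$, Full Patching-GSA starts one greedy run from every feasible seed of at most three nodes. Among the nodes that still fit the budget, a run repeatedly adds one with the largest marginal gain per unit cost. It stops when no node fits or that gain is zero. The algorithm outputs the best set found, after $O(n^3)$ runs of $O(n^2)$ evaluations each.

**Theorem 3.2** (Greedy oracle)**.** *If $f$ is nonnegative, monotone, and submodular, the output has value at least $(1-1/e)\max_{S\in\mathcal F}f(S)$.*

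*Proof.* Let $Y$ be optimal. If $|Y|\le2$, it is itself a seed. Otherwise let $H$ consist of its three costliest nodes. By submodularity, the three losses $f(H)-f(H\setminus\{z\})$, $z\in H$, sum to at most $f(H)$. Choose $z$ with loss $\ell\le f(H)/3$, and set

$$A=H\setminus\{z\},\qquad Y'=Y\setminus\{z\},\qquad \Theta=\theta(Y\setminus H).$$

Then $f(A)=f(H)-\ell$, and submodularity gives $f(Y')\ge f(Y)-\ell$.

Follow the run from $A$, with current set $S$ and gap $g=f(Y')-f(S)$. Suppose that $g>0$ and $\theta(S\setminus A)\le\Theta$. At least $\theta_z$ of the budget remains, so every node of $Y'\setminus S\subseteq Y\setminus H$ fits. These nodes have total marginal gain at least $g$ and total cost at most $\Theta$. The run therefore adds a node $v$ with gain at least $g\theta_v/\Theta$, leaving a gap of at most $g\,e^{-\theta_v/\Theta}$.

This continues until $g\le0$ or $\theta(S\setminus A)>\Theta$. Hence the final gap is at most $(f(Y')-f(A))/e$, and

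$$f(S)\ge\Big(1-\frac1e\Big)f(Y')+\frac{f(A)}e\ge\Big(1-\frac1e\Big)f(Y)+\frac{f(H)}e-\ell .$$

Since $e<3$, we have $\ell\le f(H)/e$. □

**Theorem 3.3** (Hardness with unit costs)**.** *On undirected bipartite graphs with $k=1$ and all $\theta_v=1$, maximizing $q_W$ is NP-hard. For each fixed $\varepsilon\in(0,1/e)$, a polynomial-time $(1-1/e+\varepsilon)$-approximation on these instances would imply $P=NP$.*

The proof is in Appendix A.

## 4 Learning with unknown values

### 4.1 Confidence intervals and online allocation

Let $T\ge2$ and $\beta=\log(2nT^3)$. Write $N_v(t)$ for the number of observations of $v$ in the first $t$ rounds, and $\widehat\alpha_v(t)$ for their average (zero if there are none). Define the interval

$$I_v(t)=\Big\{a\in[0,b_v]:\ 2N_v(t-1)\big(a-\widehat\alpha_v(t-1)\big)^2\le\beta b_v^2\Big\}.$$

Its right endpoint $U_v(t)$ is exactly the clipped index in equation (5) of the source paper, including the value $b_v$ at an unobserved node. PatchLearn obtains $S_t$ by calling an oracle on $\bar q(\cdot\,;\mathbf U(t))$.

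The length of the interval satisfies $|I_v(t)|^2\le b_v^2$ and $N_v(t-1)|I_v(t)|^2\le2\beta b_v^2$. Adding the two gives

$$\big(N_v(t-1)+1\big)\,|I_v(t)|^2\le(2\beta+1)\,b_v^2. \tag{3}$$

We will use **Hoeffding's lemma** (Hoeffding, 1963): *if $X$ has mean zero and lies in an interval of length one, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2/8}$ for all real $\lambda$.* Indeed, $\log\mathbb Ee^{\lambda X}$ and its derivative vanish at $\lambda=0$. Its second derivative is the variance of a distribution on that interval, and so is at most $1/4$.

### 4.2 Regret analysis

Let $S^\star$ maximize $\bar q(\cdot\,;\boldsymbol\alpha)$ over $\mathcal F$. For $\rho\in(0,1]$, the approximation regret is

$$\mathcal R_\rho(T)=\sum_{t=1}^T\mathbb E[\Delta_t],\qquad \Delta_t=\rho\,\bar q(S^\star;\boldsymbol\alpha)-\bar q(S_t;\boldsymbol\alpha).$$

**Theorem 4.1** (Regret of PatchLearn)**.** *Assume that, for each $\mathbf a\in[0,\mathbf b]$, the oracle outputs a set in $\mathcal F$ whose value under $\bar q(\cdot\,;\mathbf a)$ is at least $\rho$ times the maximum. Then, against every attacker allowed in Section 2,*

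$$\mathcal R_\rho(T)\le\big(1+2\sqrt{2\beta}\big)\,\|\mathbf d\|_2\sqrt{BT}.$$

*Full Patching-GSA is such an oracle with $\rho=1-1/e$.*

*Proof.* The last sentence follows from Lemma 3.1 and Theorem 3.2.

Give each pair $(v,t)$ with $v\in V_R$ and $t\le T$ the *charge* $c_v|U_v(t)-\alpha_v|$, which is at most $d_v$. Call the pair a *miss* if $\alpha_v\notin I_v(t)$, and a *hit* if $\alpha_v\in I_v(t)$ and $v\in S_t$. The oracle gives $\rho\,\bar q(S^\star;\mathbf U(t))\le\bar q(S_t;\mathbf U(t))$, so two applications of (2) yield

$$\Delta_t\le\sum_{v\in S^\star}c_v\big(\alpha_v-U_v(t)\big)_++\sum_{v\in S_t}c_v\big(U_v(t)-\alpha_v\big)_+.$$

Only misses contribute to the first sum, and no node contributes to both. Thus $\sum_t\Delta_t$ is at most the total charge of the hits and the misses.

*Hits.* Let $D=\sqrt{2\beta+1}\,\|\mathbf d\|_2$. By (3), a hit with charge above $x>0$ has

$$N_v(t-1)+1\le(2\beta+1)\,d_v^2/x^2 .$$

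Since $v$ is observed at each of its hits, the left side is a different positive integer each time. Summing over $v$, at most $D^2/x^2$ hits have charge above $x$. There are at most $BT$ hits altogether, so their total charge is

$$\int_0^\infty\#\{\text{hits with charge}>x\}\,dx\ \le\int_0^\infty\min\Big\{BT,\frac{D^2}{x^2}\Big\}\,dx=2D\sqrt{BT}. \tag{4}$$

*Misses.* A node with $b_v=0$ has no misses. Otherwise fix $(v,t)$, and let

$$N=N_v(t-1),\qquad Z=\sum_{s<t}\mathbf 1\{v\in O_s\}\,\frac{\alpha_v^s-\alpha_v}{b_v}.$$

By (1), we may apply Hoeffding's lemma conditionally on $\mathcal H_{t-1},\dots,\mathcal H_1$ in turn. This gives $\mathbb E\,e^{\lambda Z-\lambda^2N/8}\le1$ for every fixed $\lambda$.

A miss means that $N=m$ and $\pm Z>\sqrt{\beta m/2}$ for some $1\le m<t$ and some sign. On such an event, the exponent at $\lambda=\pm\sqrt{8\beta/m}$ exceeds $\beta$. By Markov's inequality, the event has probability at most $e^{-\beta}$. The expected number of misses is therefore at most $n\sum_{t\le T}2(t-1)e^{-\beta}\le1/(2T)$, and each has charge at most $\|\mathbf d\|_2$.

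Together with (4), this proves

$$\mathcal R_\rho(T)\le2\sqrt{2\beta+1}\,\|\mathbf d\|_2\sqrt{BT}+\frac{\|\mathbf d\|_2}{2T}.$$

Since $\beta>2$, we have $2\sqrt{2\beta+1}\le2\sqrt{2\beta}+\frac12$. The last term is at most $\frac12\|\mathbf d\|_2\sqrt{BT}$, because $B\ge1$ unless $\mathbf d$ is empty. □

**Scope of the argument.** Charges are nonnegative, so the same bound holds for $\sum_t\mathbb E[(\Delta_t)_+]$. The regret estimate uses the surrogate only through (2), and the bounded values only through (1). In particular, the rounds need not be independent or identically distributed.

## 5 Conclusion

The regret bound for PatchLearn follows from one sensitivity inequality, one exponential-moment estimate, and a count of errors by size. Its oracle guarantee follows by discarding the least useful of the three costliest optimal nodes. As in the source paper, these guarantees concern the surrogate. They do not give an approximation ratio for the original worst-case loss.

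## A PROOF OF HARDNESS WITH UNIT COSTS

Maximum coverage asks for at most $K$ of the sets $F_1,\dots,F_m\subseteq\mathcal U$ with the largest union. Feige (1998) proves that, unless $P=NP$, no polynomial-time algorithm approximates it within any constant ratio above $1-1/e$. We may assume that $1\le K\le m$ and that the optimum satisfies $\mathrm{OPT}\ge1$.

We keep the source paper's idea of replicating elements in the incidence graph. Its padding nodes and prohibitive costs become unnecessary once each copy carries a value of its own.

Let $M=\lceil4m/\varepsilon\rceil$. Create a node of value $1$ for each set. Create $M$ copies of each element $x$, each adjacent to the sets containing $x$. Give each copy a value equal to the number of sets *not* containing $x$. Take unit costs, $R=K$, $k=1$, and $W=m-1$.

The closed neighborhood of every copy has total value $m$, so its denominator in $q_W$ is $1$. Its term is $1$ if a selected set contains its element, and is otherwise $0$ unless the copy itself is selected. At most $K\le m$ copies are selected, and the terms of the set nodes sum to at most $m$. If $\operatorname{cov}(S)$ counts the elements covered by the set nodes in $S$, then every feasible $S$ satisfies

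$$M\operatorname{cov}(S)\le q_W(S)\le M\operatorname{cov}(S)+2m .$$

Since $M>2m$, the maximum of $q_W$ is at least $M|\mathcal U|$ exactly when $K$ sets cover $\mathcal U$. This reduces Set Cover to surrogate maximization and proves NP-hardness. Moreover, any $(1-1/e+\varepsilon)$-approximate maximizer $S$ has

$$\operatorname{cov}(S)\ge\Big(1-\frac1e+\varepsilon\Big)\mathrm{OPT}-\frac{2m}M\ge\Big(1-\frac1e+\frac\varepsilon2\Big)\mathrm{OPT}.$$

By Feige's theorem, finding such a set in polynomial time would imply $P=NP$. □
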